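# Sharp Permutation $p$-Values for Metropolis-Hastings Diffusion Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighill and Williams test for spatial clustering by counting the steps that a Markov chain needs to bring a distribution close to uniform. They bound the permutation $p$-value of this diffusion distance by Cantelli's inequality. We determine the $p$-value up to a factor $1+o(1)$. It is approximated by the tail of an explicit Gaussian quadratic polynomial, obtained from one eigendecomposition. Our bound on the relative error applies to every bistochastic chain, and covers normal, chi-square and intermediate null distributions. It depends on the largest influence of a site, the weight of the slowest mode and the size of the $p$-value. We show that its range of validity is optimal in all three parameters. On planar graphs of bounded degree with $N$ nodes and bounded standardized data, the approximation holds uniformly in the number of steps, for $p$-values down to $\exp(-o(N^{1/7}))$.

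## 1 Introduction

A spatial pattern is commonly tested by comparing it with random rearrangements of the same values. This needs no model for the values, but it is expensive when the evidence is strong, since resolving a $p$-value $p$ by simulation takes about $1/p$ rearrangements. Formulas for the null distribution are therefore useful, provided that their error is small relative to $p$.

Weighill and Williams [16] introduced the diffusion distance to uniformity, a multi-step extension of Moran's $I$. Their main inferential result [16, Theorem 4.4] bounds its upper tail under the permutation null using two exact moments. The bound is one-sided and decays polynomially. At three standard deviations it gives $0.1$, whereas a normal tail is $0.0013$ and a chi-square tail with one degree of freedom is $0.022$. Both shapes occur: many modes of the chain contribute after a few steps, and only the slowest survive after many.

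We replace this bound by a two-sided estimate whose relative error tends to zero, whatever the shape (Theorem 3.2). Let $\delta$ measure the largest influence of a site, and let the tail probability be about $e^{-\ell}$. For sums of independent variables, Cramér's theorem gives relative error $\delta\ell^{3/2}$. We obtain the same error when the slowest mode is negligible and when it is dominant. Between these cases the error rises to $\delta\ell^2$. Proposition 3.3 shows that this rise is real: for every weight of the slowest mode, the approximation can fail as soon as our error bound stops tending to zero.

We then turn to planar graphs, such as adjacency graphs of census tracts. When degrees are bounded, the geometry makes the influences small at every time scale (Theorem 3.4).

### 1.1 Related work

**Concentration for permutations.** Sambale and Sinulis [13] and Zou, Xu, Ding and Han [17] prove Hanson-Wright inequalities for permuted quadratic forms. These give exponential upper bounds, but lose a constant factor in the exponent, and hence a power of the $p$-value.

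**Relative error.** The closest result is the Cramér-type theorem of Liu, Shao and Xu [8] for double-indexed permutation statistics. It treats more general statistics, but concerns normal approximation under bounds on absolute row sums. It therefore does not describe long diffusion times. Fang, Liu and Shao [6] treat weighted chi-square approximation for sums of independent, identically distributed vectors. They obtain faster rates in that setting, with constants depending on the dimension. Our constants do not depend on the number of contributing modes.

**Gaussian models.** Invariance principles for polynomials with small influences [9] give additive errors. Weighted chi-square laws for spatial quadratic statistics under a Gaussian null are used, for example, in [14].

**Methods.** We use a permutation coupling of the kind found in [3, 4], Gaussian interpolation as in [12], and Malliavin's integration by parts along a gradient [10]. Estimate (A.2) is a variant of an inequality of Bobkov and Götze [2]. Bounding the probability of a short interval by a Stein identity is also classical [4]. Here the interval has a random width, which avoids a logarithmic loss.

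### 1.2 Limitations

We do not compute the absolute exponent in Theorem 3.2. On a particular small graph, the bound of [16] therefore remains useful as a numerical certificate. As in that bound, we treat the $\ell_2$ distance and thresholds above the null mean. Our optimality examples are general symmetric chains, and we do not claim that the planar exponent $1/7$ is optimal.

## 2 Preliminaries

Vectors are rows, $N\ge4$, $\tau=\mathbf 1/N$ and $\Pi=I-\mathbf 1^\top\mathbf 1/N$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_m$ for the $L^m$ norm of a random variable. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$.

### 2.1 Diffusion distance

Let $P$ be a bistochastic matrix, $f\ne\tau$ a probability vector and $\epsilon>0$. Following [16], put
$$\mathsf{diff}^P_{2,\epsilon}(f\to\tau)=\min\{n\ge0:|fP^n-\tau|<\epsilon\},\qquad \mathsf{dev}(f)=|f-\tau|^2/N.$$
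Let $f_\pi$ be a uniformly random rearrangement of $f$. Since $P$ is a Euclidean contraction,
$$p:=\mathbb P\big(\mathsf{diff}^P_{2,\epsilon}(f_\pi\to\tau)>n\big)=\mathbb P\big(|f_\pi P^n-\tau|^2\ge\epsilon^2\big).$$
Set $\rho_n(\epsilon)=\epsilon^2-\mathbb E|f_\pi P^n-\tau|^2$, and let $V_n$ be the variance of $\mathsf{dev}(f_\pi P^n)$. For normal $P$ and $\rho_n(\epsilon)>0$, the bound of [16] is
$$p\le \frac{N^2V_n}{N^2V_n+\rho_n(\epsilon)^2}.$$

On a graph, the Metropolis-Hastings chain targeting $\tau$ has $P_{ij}=1/\max(\deg i,\deg j)$ on edges, with the remaining mass on the diagonal.

### 2.2 Concentration, moderate deviations and planar spectra

A random vector $z$ has *convex concentration with constant $D$* if $\mathbb P(|\phi(z)-\mathbb E\phi(z)|\ge u)\le2e^{-u^2/D^2}$ for all $u>0$ and all convex 1-Lipschitz $\phi$. We use four known facts.

**(F1)** A uniform rearrangement of $N$ points of a Euclidean set of diameter $D$ has convex concentration with constant $O(D)$. This is the standard consequence of Talagrand's convex distance inequality [15, Theorem 5.1]. A Gaussian vector with covariance $\mathcal C$ has it with constant $O(\|\mathcal C\|^{1/2})$.

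**(F2)** If $z$ is centered and has convex concentration with constant $D$, then for every matrix $M$ and $m\ge1$ [1],
$$\|zMz^\top-\mathbb E zMz^\top\|_m=O\big(D^2(\sqrt m\|M\|_F+m\|M\|)\big).$$

**(F3)** Let $S_m$ be the normalized sum of $m$ independent copies of a bounded variable with mean $0$, variance $1$ and third moment $m_3$. Uniformly for $0\le s=O(m^{1/6})$ [11, Chapter VIII],
$$\mathbb P(\pm S_m\ge s)=(1+o(1))\,\bar\Phi(s)\exp\big(\pm m_3s^3/(6\sqrt m)\big).$$

**(F4)** The $k$th smallest Laplacian eigenvalue of a planar graph with $N$ nodes and maximum degree $D$ is at most $C_Dk/N$ [7].

## 3 Inference under permutation null models

### 3.1 A Gaussian model for the squared deviation

Standardize the data as $x=(f-\tau)/\sqrt{\mathsf{dev}(f)}$, and put $m_k=\frac1N\sum_ix_i^k$ and $c_N=N/(N-1)$. Define
$$B=P^n(P^n)^\top-\mathbf 1^\top\mathbf 1/N,\qquad d_i=B_{ii},\qquad A=B-\mathsf{diag}(d).$$
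The matrix $B$ is positive semidefinite, and $B=\Pi B\Pi$. For $u,v\in\mathbb R^N$ let
$$F(u,v)=\mathsf{tr}(B)+uAu^\top+d\cdot v.$$
We view $z=(u,v)$ as a list of $N$ *sites* $z_i=(u_i,v_i)$. If $\xi_i=(x_{\pi(i)},x_{\pi(i)}^2-1)$, then $|f_\pi P^n-\tau|^2=\mathsf{dev}(f)F(\xi)$. The vector $\xi$ is centered, and its covariance $\mathcal C$ has blocks
$$\mathcal C_{ij}=c_N\Pi_{ij}\Sigma,\qquad \Sigma=\begin{pmatrix}1&m_3\\m_3&m_4-1\end{pmatrix}.$$

**Definition 3.1 (Gaussian $p$-value).** Let $\gamma$ be a centered Gaussian vector with covariance $\mathcal C$. Set
$$q=\mathbb P\big(\mathsf{dev}(f)F(\gamma)\ge\epsilon^2\big),\qquad \ell=\log(e/q).$$

The variable $F(\gamma)$ has the same mean as $F(\xi)$, and its variance is
$$\sigma^2=2c_N^2\|\Pi A\Pi\|_F^2+c_N(m_4-1)|d\Pi|^2.$$
When $\sigma>0$, we write $B_i$ for the $i$th row of $B$ and define
$$\delta=\frac{\max_i|B_i|}{\sigma},\qquad a=\frac{\|B\|}{\sigma},\qquad K=\max\Big(2,\ \max_i|x_i|,\ \frac{\|B\|_F}{\sigma}\Big).$$
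Thus $\delta$ measures the influence of one site, $a$ is the weight of the slowest mode, and $\delta\le a\le K$.

### 3.2 Relative-error control of diffusion distance

**Theorem 3.2 (Null tail of diffusion distance).** *There is an absolute constant $c$ with the following property. Let $P$ be bistochastic, and suppose that $\sigma>0$ and $\rho_n(\epsilon)\ge0$. Put*
$$\mathcal R(\delta,a,\ell)=\delta\,\ell^{3/2}\Big(1+\min\big(a^2\ell^{3/2},\,1/a\big)\Big).$$
*If $K^c\mathcal R\le1$, then*
$$\left|\frac{\mathbb P\big(\mathsf{diff}^P_{2,\epsilon}(f_\pi\to\tau)>n\big)}{q}-1\right|\le K^c\,\mathcal R(\delta,a,\ell).$$

The proof is in Appendix A. We always have $\mathcal R\le2\delta\ell^2$. For bounded $K$ there are three regimes.

| Weight of the slowest mode | Order of $\mathcal R$ |
|---|---|
| $a\le\ell^{-3/4}$ | $\delta\ell^{3/2}$ |
| $\ell^{-3/4}\le a\le\ell^{-1/2}$ | $\delta a^2\ell^3$ |
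| $a\ge\ell^{-1/2}$ | $\delta\ell^{3/2}/a$ |

The condition $\mathcal R\to0$ cannot be weakened in any of them.

**Proposition 3.3 (Optimality).** *Let $0<\delta_j\le a_j\le1$ and $\ell_j\to\infty$, with $\mathcal R(\delta_j,a_j,\ell_j)$ bounded away from $0$ and $\infty$. There are symmetric transition matrices, distributions and tolerances, with $n=1$, $\rho_1(\epsilon)>0$ and bounded $K$, whose parameters $(\delta,a,\ell)$ are within constant factors of $(\delta_j,a_j,\ell_j)$, and for which $\liminf p/q>1$.*

*There are also examples with $K$ and $\ell$ bounded and $\delta\to0$ in which $|p/q-1|$ is at least a constant multiple of $\delta$.*

The proof is in Appendix B.

### 3.3 Planar graphs

**Theorem 3.4 (Uniformity in the number of steps).** *Let $P$ be the Metropolis-Hastings chain targeting $\tau$ on a connected planar graph with maximum degree $D$. For every $f\ne\tau$, $n\ge1$ and $\epsilon$ with $\rho_n(\epsilon)\ge0$,*
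$$|p/q-1|\le C_D\big(\max_i|x_i|\big)^c\,(\ell^7/N)^{1/4}$$
*whenever the right side is at most $1$. Here $C_D$ depends only on $D$.*

*Proof.* Constants in this proof depend only on $D$, and we may assume that $N$ is large. Let $1=\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $P$, with orthonormal eigenvectors $(v_{ik})_i$.

We first bound $K$. The function $M_i(s)=\sum_{k\ge2}|\lambda_k|^{2s}v_{ik}^2$ is log-convex, so $|B_i|^2/d_i^2=M_i(2n)/M_i(n)^2$ is nondecreasing in $n$. A node $j$ at distance two from $i$ has $(P^2)_{ij}\ge D^{-2}$. At $n=1$ the ratio is therefore at least $1+(D^{-2}-1/N)^2$. Hence $\|B\|_F\le C\|A\|_F$ for all $n\ge1$. Since $\mathbf 1A=-d$, we also have $\|\Pi A\Pi\|_F\ge\|A\|_F-2|d|/\sqrt N$. Thus $\|B\|_F\le C\sigma$ and $K\le C\max_i|x_i|$.

Next we recall the standard estimate $(P^{4n})_{ii}\le C/\sqrt n$ for $n\le N$. Let $\phi$ be the $i$th row of $P^{4n}$. Then
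$$\phi(I-P^2)\phi^\top=\sum_k\lambda_k^{8n}(1-\lambda_k^2)v_{ik}^2\le\frac{\phi_i}{2n}.$$
Join two nodes if they have a common neighbor. In this new graph the component of $i$ has at least $N/(D+1)$ nodes. If $\phi>\phi_i/2$ throughout it, then $\phi_i\le2(D+1)/N$. Otherwise a path with at most $2/\phi_i$ edges leads from $i$ to a node where $\phi\le\phi_i/2$. Cauchy-Schwarz along this path gives $\phi(I-P^2)\phi^\top\ge\phi_i^3/(8D^2)$. The estimate follows in both cases.

Put $n'=\min(n,N)$ and $\lambda=\max_{k\ge2}|\lambda_k|$. The Laplacian dominates $I-P$. By (F4), at least $\max(1,N/(Cn'))$ indices $k\ge2$ therefore satisfy $\lambda_k^{4n'}\ge1/C$. This gives $a^2\le Cn'/N$, which for $n>N$ follows simply from $\|B\|_F\le C\sigma$. It also gives
$$(\delta/a)^2=\max_i\sum_{k\ge2}(\lambda_k/\lambda)^{4n}v_{ik}^2\le\max_i\frac{(P^{4n'})_{ii}}{\lambda^{4n'}}\le\frac C{\sqrt{n'}}.$$
Consequently $\delta\le Ca^{1/2}N^{-1/4}$. Finally,
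$$\min(a^2\ell^{3/2},1/a)\le(a^2\ell^{3/2})^{1/6}a^{-5/6}=a^{-1/2}\ell^{1/4}.$$
So $\mathcal R\le CN^{-1/4}\ell^{7/4}$, and Theorem 3.2 applies. ∎

### 3.4 Computing permutation $p$-values

Suppose that the observed diffusion distance is $n+1$, so that $p$ is the null probability of a value at least as large.

1. Form $B$, $d$, $A$, $m_3$ and $m_4$.
2. Compute the eigenvalues $\alpha_k$ and orthonormal eigenvectors $u_k$ of $c_N\Pi A\Pi$.
3. With independent standard normal variables $g_0,\dots,g_N$, the law of $F(\gamma)$ is that of
$$\mathsf{tr}(B)+\sum_{k=1}^N\Big(\alpha_kg_k^2+\sqrt{c_N}\,m_3\,(d\Pi\cdot u_k)g_k\Big)+\sqrt{c_N(m_4-1-m_3^2)}\;|d\Pi|\,g_0.$$
Its tail at $\epsilon^2/\mathsf{dev}(f)$ is $q$, which can be evaluated by one-dimensional Fourier inversion [5].

Beyond the range of Theorem 3.2, one still gets an upper bound on $p$ by applying the theorem at a smaller tolerance within the range.

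## A Proof of Theorem 3.2

We interpolate between $\xi$ and $\gamma$. We first show that the tail probability stays within a constant multiple of $q$ along the interpolation, and that the gradient of $F$ is rarely small on the tail event. We then integrate by parts along this gradient to remove the discontinuity of the indicator.

**Preliminaries.** The letter $C$ denotes a quantity $K^{c'}$ with an absolute exponent $c'$, which may change between occurrences. We write $u\lesssim v$ for $|u|\le Cv$. A quantity is *small* if it is below $1/C$ for each of the finitely many $C$ for which this is needed. By choosing $c$ large, we may assume that $\mathcal R$ is small.

Write $\langle v,w\rangle=v\mathcal Cw^\top$, and note that $\|\mathcal C\|\lesssim1$. Let $\nabla_i$ be the gradient in site $i$. For a set $S$ of sites, $D_S^j$ denotes the array of $j$th derivatives in those sites, and $V_S$ denotes the corresponding components of a vector field $V$. Define
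$$\mathcal DV(z)=z\cdot V(z)-\mathsf{tr}(\mathcal C\,DV(z)),\qquad\text{so that}\qquad \mathcal D(\phi V)=\phi\,\mathcal DV-\langle\nabla\phi,V\rangle.$$
Take $\gamma$ independent of $\xi$, and put $\zeta_s=\xi\cos s+\gamma\sin s$ for $0\le s\le\pi/2$. Each $\zeta_s$ is centered with covariance $\mathcal C$. It has convex concentration with constant $C$: apply (F1) first conditionally on $\xi$, and then to the conditional mean.

**Step 1: Gaussian estimates and scaling.** Let $Y=(F-\mathbb EF(\gamma))/\sigma$ and $t=\rho_n(\epsilon)/(\sigma\,\mathsf{dev}(f))\ge0$. Then $p=\mathbb P(Y(\xi)\ge t)$ and $q=\mathbb P(Y(\gamma)\ge t)$. In suitable independent standard normal coordinates,
$$Y(\gamma)=\sum_k\big(a_k(g_k^2-1)+b_kg_k\big),\qquad \sum_k(2a_k^2+b_k^2)=1.$$
The nonzero $a_k$ are the nonzero eigenvalues of $c_N(B-\Pi\,\mathsf{diag}(d)\Pi)/\sigma$. Since $0\le d_i\le\delta\sigma$, we have $-2\delta\le a_k\le2a$ and $\max_ka_k\ge a-2\delta$. The Gaussian Laplace transform gives
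$$\lambda^2/4\le\log\mathbb Ee^{\lambda Y(\gamma)}\le\lambda^2\qquad(0\le\lambda\le1/(8a)).$$

Put $T=1+t$ and $L_0=\min(T^2,T/a)\ge T/K$. Chernoff's bound gives $q\le\exp(-\min(t^2/4,t/(16a)))$. Hence $L_0\lesssim\ell$, and $\delta T$ is small.

Conversely, $q\ge e^{-CL_0}$. If $aT\le1/128$, the Paley-Zygmund inequality for $e^{8TY(\gamma)}$ gives $q\ge\frac14e^{-256T^2}$. Otherwise $\delta/a$ is small, so some $a_k\ge a/2$. The $k$th summand then exceeds $t+2$ with probability at least $e^{-CT/a}$. Independently, the remaining sum exceeds $-2$ with probability at least $3/4$.

We may therefore fix $L=CL_0$ so that $q\ge e^{-L}$ and $\theta:=L/T\ge2$. Set
$$H=\theta(Y-t),\qquad\Gamma=\langle\nabla H,\nabla H\rangle,\qquad r_i=\theta|B_i|/\sigma,$$
$$\mu=\theta a,\qquad\eta=\theta\delta,\qquad\beta=\eta\sqrt L,\qquad\omega=\eta L(1+\mu^2\sqrt L).$$
Since $\theta\lesssim\min(\sqrt L,1/a)$ and $\sigma\lesssim\|B\|_F$, we have
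$$\mu\lesssim1,\qquad r_i\le\eta,\qquad\sum_ir_i^2\lesssim L,\qquad N^{-1/2}\lesssim\delta\le\eta\le\beta\le\omega\lesssim\mathcal R.\tag{A.1}$$
In particular $\omega$ is small, and it suffices to prove that $p-q\lesssim\omega q$.

We need one more Gaussian integral. For standard normal $g$,
$$\log\mathbb Ee^{\alpha(g^2-1)+bg-(2\alpha g+b)^2}=-\alpha-\tfrac12\log(1-2\alpha+8\alpha^2)-\frac{(1+4\alpha)b^2}{2(1-2\alpha+8\alpha^2)}.$$
The sum of the first two terms has derivative $-(6\alpha+8\alpha^2)/(1-2\alpha+8\alpha^2)$. For $\alpha\ge-1/8$, the right side is therefore at most $-2c_0(2\alpha^2+b^2)/(1+|\alpha|)$, with an absolute $c_0\in(0,1]$.

Apply this with $(\alpha,b)=\lambda\theta(a_k,b_k)$, and use $\Gamma(\gamma)=\theta^2\sum_k(2a_kg_k+b_k)^2$ and $|a_k|\le1$. We obtain
$$\mathbb Ee^{(\lambda H-\lambda^2\Gamma)(\gamma)}\le e^{-\lambda\theta(t+c_0)}\le e^{-c_0\lambda L}\qquad(1\le\lambda\le1/(16\eta)).\tag{A.2}$$

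**Step 2: Integration by parts for permutations.** Let $Q_S(z)$ be the set of points that agree with $z$ outside $S$ and are within $4K^2$ of it at each site of $S$. Let $\operatorname{osc}_S\phi(z)$ be the oscillation of $\phi$ on $Q_S(z)$. From now on $|S|=4$. Inside expectations, $S$ is uniform and independent of $\xi$ and $\gamma$. We claim that
$$\mathbb E\,\mathcal DV(\gamma)=0,\qquad\mathbb E\,\mathcal DV(\xi)\lesssim N\,\mathbb E\operatorname{osc}_S(D_SV_S)(\xi).\tag{A.3}$$

The first statement is Gaussian integration by parts. For the second, take a uniform ordered pair $(i,j)$ of distinct sites. Put $\Delta=\xi_i-\xi_j$, and let $W$ be the $2\times2$ matrix $(\nabla_i-\nabla_j)(V_i-V_j)$. The sites of $\xi$ sum to zero, and swapping two of them preserves its law. Hence
$$\mathbb E\,\xi\cdot V(\xi)=\frac{N-1}2\,\mathbb E\,\Delta\cdot(V_i-V_j)(\xi)=\frac{N-1}4\,\mathbb E\,\Delta W(\xi^*)\Delta^\top,$$
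where $\xi^*$ is uniform on the segment from $\xi$ to its swapped version.

Take an independent uniform pair $(i',j')$ of distinct sites. Form $\xi'$ by moving the entries at $i,j$ to $i',j'$, using a permutation of $\{i,j,i',j'\}$ that depends only on these indices. Given $(i,j)$, the vector $\xi'$ has the law of $\xi$ and is independent of $(i',j')$. It is therefore independent of $\Delta=\xi'_{i'}-\xi'_{j'}$. Since $\mathbb E\Delta^\top\Delta=2c_N\Sigma$, averaging over $(i,j)$ gives
$$\frac{N-1}4\,\mathbb E\,\Delta W(\xi')\Delta^\top=\mathbb E\,\mathsf{tr}(\mathcal C\,DV(\xi)).$$
Enlarge $\{i,j,i',j'\}$ at random to a four-element set $S$. Both $\xi^*$ and $\xi'$ lie in $Q_S(\xi)$, which proves (A.3).

All our smooth fields and their derivatives have polynomial growth. Statement (A.3) also holds after multiplying such a field by $h(H)$, where $h$ is Lipschitz and piecewise $C^1$, with any fixed values of $h'$ at the break points. Indeed, $H(\gamma)$ has no atoms, and on a segment $H$ is constant or takes each value at most twice.

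Finally, Gaussian integration by parts gives $\frac d{ds}\mathbb E\phi(\zeta_s)=-\sin s\;\mathbb E\,\mathcal DV(\xi)$ for $V(z)=\nabla\phi(z\cos s+\gamma\sin s)$. Thus
$$\frac d{ds}\mathbb E\phi(\zeta_s)\lesssim N\,\mathbb E\operatorname{osc}_S(D_S^2\phi)(\zeta_s).\tag{A.4}$$

**Step 3: Moments of quadratic polynomials.** Let $\Psi$ be a polynomial of degree at most two. Let $b=\nabla\Psi(0)$ and let $\mathcal H$ be its Hessian, both divided into blocks by sites. Call $\Psi$ *admissible* if
$$|\Psi(0)|+|b|^2\lesssim L,\qquad|b_i|\lesssim\beta,\qquad\sum_i|b_i|^3\lesssim\omega,$$
$$\|\mathcal H\|\lesssim\mu,\qquad\sum_j|\mathcal H_{ij}|^2\lesssim r_i^2,\qquad|\mathcal H_{ii}|\lesssim r_i^2.$$
These conditions imply $\mathsf{tr}(\mathcal C\mathcal H)\lesssim\sum_i|\mathcal H_{ii}|+\|\mathcal H\|\lesssim L$.

The polynomial $H$ is admissible, because $A$ has zero diagonal, $\|A\|\le\|B\|$, and $\mathbb EF(\gamma)-F(0)=\mathsf{tr}(B)/(N-1)\le2\delta\sigma$. So is $\mathcal D\nabla H$, which has the same linear part and twice the Hessian.

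Admissibility is preserved by the derivation $\partial\Psi=\langle\nabla H,\nabla\Psi\rangle$. To see this, let $b',\mathcal H'$ belong to $H$. The new Hessian is $\mathcal H\mathcal C\mathcal H'+\mathcal H'\mathcal C\mathcal H$, which satisfies the three Hessian bounds. The new constant term is $\langle b',b\rangle\lesssim L$. The new linear part $b\mathcal C\mathcal H'+b'\mathcal C\mathcal H$ has blocks $\lesssim\beta$ and squared norm $\lesssim\mu^2L$, and $\beta\mu^2L\le\omega$.

Let $\mathcal F$ consist of the admissible polynomials $\partial^jH$ and $\partial^j\mathcal D\nabla H$ for $0\le j\le4$. It contains $\Gamma=\partial H$. Define
$$y_i^2=r_i^2+\sum_{\Psi\in\mathcal F}|\nabla_i\Psi|^2,\qquad y_S=\sum_{i\in S}y_i,\qquad\bar y_S=y_S+\sum_{\Psi\in\mathcal F}|D_S^2\Psi|^{1/2},\qquad Z=\omega+\sum_iy_i^3.$$
Write $\mathbb E_S$ for the average over $S$ alone. Hölder's inequality gives $\frac1N\sum_{i,j}|\mathcal H_{ij}|^{3/2}\lesssim N^{-1/2}L^{3/4}\lesssim\omega$. Hence, for fixed $k\ge1$,
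$$N\mathbb E_Sy_S^k\lesssim\sum_iy_i^k,\qquad N\mathbb E_S\bar y_S^3\lesssim Z.\tag{A.5}$$

For $2\le k\le10$, the function $(\sum_i|\nabla_i\Psi|^k)^{1/k}$ is convex, and the $k$th power of its Lipschitz constant is $\lesssim\mu^2\eta^{k-2}$. Also $\mathbb E|\nabla_i\Psi(\zeta_s)|^k\lesssim|b_i|^k+r_i^k$. Convex concentration and (F2) now give, at every $\zeta_s$ and for $m\ge L$,
$$\Big\|\sum_iy_i^k\Big\|_m\lesssim L\beta^{k-2}(m/L)^{k/2},\qquad\|Z\|_m\lesssim\omega(m/L)^{3/2},\qquad\|\Psi\|_m\lesssim m.\tag{A.6}$$

Set
$$R=\frac\Gamma L+\omega,\qquad X=\frac{\nabla H}{LR},\qquad\Theta=1+\frac1R+\frac Z\omega+\sum_{\Psi\in\mathcal F}\frac{|\Psi|}L+\sum_{k=2}^{10}\frac{\sum_iy_i^k}{L\beta^{k-2}}.$$
We write $u\preceq v$ if $u\lesssim\Theta^jv$ pointwise for an absolute exponent $j$.

On $Q_S(z)$, each $\Psi\in\mathcal F$ changes by at most $C_1y_S(z)$, for a fixed $C_1\lesssim1$. Its gradient changes in norm by $\lesssim\sum_{i\in S}r_i\le4\eta$. By (A.1), each of $y_S$, $\bar y_S$, $1/R$ and $\Theta$ is therefore at most $C$ times its value at $z$ throughout $Q_S(z)$. We use this whenever we bound an oscillation by a derivative.

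Put $w_0=1$ and $w_k=\mathcal D(w_{k-1}X)$ for $1\le k\le3$. The identity
$$\mathcal D(wX)=\frac wR\cdot\frac{\mathcal D\nabla H}L-\frac1L\,\partial\Big(\frac wR\Big)$$
shows that $w_k$ is a fixed polynomial in $1/L$, $1/R$ and the $\Psi/L$ with $\Psi\in\mathcal F$. Thus, for $0\le j\le3$,
$$D_S^jw_k\preceq\bar y_S^{\,j},\qquad D_S^jX_S\preceq\bar y_S^{\,j+1},\qquad\langle X,\nabla H\rangle=1-\omega/R.\tag{A.7}$$

**Step 4: Comparison up to constants.** Let $\psi(u)=1/(1+e^{-u})$. Let $\Psi$ be an arbitrary constant plus a linear combination of $H$ and $\Gamma$, with coefficients at most $\Lambda\ge1$ in absolute value. If $\Lambda^5\omega$ is small and $L\le m\le\Lambda L$, then
$$\mathbb E\psi(\Psi(\zeta_s))\le5\big(\mathbb E\psi(\Psi(\gamma))+e^{-m}\big).\tag{A.8}$$
Indeed, $\psi^{(j)}\lesssim\psi$ for $j\le3$, and $\psi(u+v)\le e^{|v|}\psi(u)$. By (A.4) and (A.5), the left side $M(s)$ satisfies
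$$M'(s)\lesssim\Lambda^3\,\mathbb E\Big[Z\min\big(1,\psi(\Psi)e^{C\Lambda Z^{1/3}}\big)\Big].$$
Split according to whether $C\Lambda^3Z\le1$, for a large enough $C$. By (A.6),
$$|M'|\le M+\mathbb E(C\Lambda^3Z)^m\le M+e^{-m}.$$
Gronwall's inequality proves (A.8).

*The gradient is rarely small.* Put $\lambda_*=\omega^{-1/20}$, and define the sets
$$\mathcal U=\{H\ge-c_0L/2\},\qquad\mathcal B=\{Z\ge\sqrt\omega\}.$$
By (A.6) with $m=\lambda_*L$, we have $\mathbb P(\zeta_s\in\mathcal B)\le e^{-\lambda_*L}$. For $1\le\lambda\le\lambda_*$, apply (A.8) to $\Psi=\lambda H-\lambda^2\Gamma+\frac34c_0\lambda L$, with $\Lambda=\lambda^2$ and $m=\lambda L$. Using (A.2) and $\frac12\mathbb 1_{\{u\ge0\}}\le\psi(u)\le e^u$, we get
$$\mathbb P\big(\zeta_s\in\mathcal U,\ \Gamma(\zeta_s)\le c_0L/(4\lambda)\big)\le20e^{-c_0\lambda L/4}.$$
Integrate this bound up to $\lambda_*$. Beyond that point, and on $\mathcal B$, use $1/R\le1/\omega=\lambda_*^{20}$. It follows that $\|R^{-1}\mathbb 1_{\mathcal U\cup\mathcal B}\|_{jL}\lesssim1$ for every fixed $j$. By (A.6) the same holds with $\Theta$ in place of $R^{-1}$. Hölder's inequality now gives, at every $\zeta_s$ and for every $\mathcal A\subset\mathcal U\cup\mathcal B$,
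$$\mathbb E[\Theta^j\mathbb 1_{\mathcal A}]\lesssim\max(\mathbb P(\mathcal A),e^{-L}),\qquad\mathbb E[\Theta^j\mathbb 1_{\mathcal B}]\lesssim e^{-\lambda_*L/2}\lesssim\omega q.\tag{A.9}$$

*The tail probability is at most $Cq$.* Let $0<\nu\le c_0/8$ and $-c_0L/4\le u\le0$. Use $\mathbb E\,\mathcal D(h(H)X)(\gamma)=0$ with $h(v)=\min((v-u+\nu)_+,\nu)$. By (A.7), (A.9) and $q\ge e^{-L}$,
$$\mathbb P(u-\nu\le H(\gamma)<u)\le C(\nu+\omega)\,\mathbb P(H(\gamma)\ge u-\nu).$$
Fix $\nu$ with $1/\nu\lesssim1$ so that $C(\nu+\omega)\le1/2$. Iteration gives $\mathbb P(H(\gamma)\ge-v)\le2^{1+v/\nu}q$ for $0\le v\le c_0L/4$. For larger $v$ the right side exceeds $1$, so the bound still holds. Therefore
$$\mathbb E\psi(H(\gamma)/\nu)\le\int_0^\infty e^{-v}\,\mathbb P(H(\gamma)\ge-\nu v)\,dv\le7q.$$
By (A.8), $\mathbb P(H(\zeta_s)\ge-3\nu)\lesssim q$. With $\mathcal E=\{H\ge-3\nu\}\cup\mathcal B$, we conclude from (A.9) that
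$$\mathbb E[\Theta^j\mathbb 1_{\mathcal E}](\zeta_s)\lesssim q\qquad\text{for every fixed }j.\tag{A.10}$$
Outside $\mathcal B$ we have $C_1y_S\le\nu$. Hence $H<-2\nu$ on every $Q_S(z)$ with $z\notin\mathcal E$.

**Step 5: Configurations near the threshold.** We prove that, at $\xi$,
$$N\,\mathbb E\Big[\frac{y_S^2}{LR}\mathbb 1_{\{|H|\le C_1y_S\}}\Big]\lesssim\omega q.\tag{A.11}$$
Let $\Lambda\ge1$ be a parameter, on which the implied constants will not depend. Define
$$U=1+\frac1L\sum_i\big(y_i^2+\beta^{-4}y_i^6\big),\qquad\Omega=U\Big(1+\frac1R\Big),\qquad\kappa=\Lambda\beta\Omega,\qquad\Upsilon=\frac1{1+H^2/\kappa^2}.$$
Then $\Omega\preceq1$ and, as in Step 3, $\Omega\lesssim\Omega(z)$ on $Q_S(z)$.

Each $y_i$ is the norm of a vector-valued affine function. The list of these functions has derivative of norm $\lesssim1$ in every unit direction, and $\lesssim y_S$ in unit directions supported on $S$. Cauchy-Schwarz and $\sum_iy_i^{10}\le L\beta^8\Theta$ give $\nabla U\preceq1$ and $D_SU\preceq y_S$. The bound $\max_iy_i^4\le(L\beta^6\Theta)^{1/2}$ gives $D_S^2U\preceq y_S^2/\beta$. Consequently
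$$\langle X,\nabla\Omega\rangle\preceq1,\qquad D_S\Omega\preceq\bar y_S,\qquad D_S^2\Omega\preceq\bar y_S^2/\beta.$$

Regard $\Xi=\Omega\kappa\arctan(H/\kappa)$ as a function of $H$ and $\Omega$. Its partial derivatives satisfy
$$\Xi_H=\Omega\Upsilon,\qquad|\Xi_{HH}|\le\frac\Upsilon{\Lambda\beta},\qquad\Xi_{H\Omega}\lesssim1,\qquad|\Xi|+|\Xi_\Omega|+|\Xi_{\Omega\Omega}|\lesssim\Lambda\beta\Omega^2.$$
Choose a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ below $-2\nu$ and $1$ above $-\nu$, with $\chi',\chi''\lesssim1$. Let $V=\chi(H)\,\Xi X$. The product rule and (A.7) give
$$\mathcal DV+\chi(H)\Omega\Upsilon\preceq\Lambda\omega\,\mathbb 1_{\mathcal E}.\tag{A.12}$$

Every term of $D_S^2V_S$ is $\preceq\Lambda\bar y_S^3$, except the one containing $\Xi_{HH}$. That term is $\lesssim\chi(H)\Upsilon y_S^3/(\Lambda\beta LR)$. For $z'\in Q_S(z)$ we have
$$\Upsilon(z')\lesssim\Upsilon(z)\big(1+y_S(z)^2/\beta^2\big),\qquad\Upsilon(z')\le1,\qquad\chi(H(z'))\le\chi(H(z))+Cy_S(z).$$
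By (A.5), it follows that for some absolute $j$,
$$N\mathbb E_S\operatorname{osc}_S(D_SV_S)\lesssim\chi(H)\Upsilon\,\frac{\sum_i(y_i^3+y_i^5/\beta^2)}{\Lambda\beta LR}+\Big(\frac{\sum_iy_i^4}{\beta LR}+\Lambda\Theta^jZ\Big)\mathbb 1_{\mathcal E}.$$
The first term is $\lesssim\chi(H)\Omega\Upsilon/\Lambda$ by the definition of $U$. The second is $\preceq\Lambda\omega\mathbb 1_{\mathcal E}$. Combining (A.3), (A.10) and (A.12), we obtain at $\xi$
$$\mathbb E[\chi(H)\Omega\Upsilon]\le\frac C\Lambda\,\mathbb E[\chi(H)\Omega\Upsilon]+C\Lambda\omega q.$$
The choice $\Lambda=2C$ gives $\mathbb E[\chi(H)\Omega\Upsilon]\lesssim\omega q$.

Finally, $\mathbb 1_{\{|H|\le C_1y_S\}}\lesssim\Upsilon(1+y_S^2/\beta^2)$, so
$$N\mathbb E_S\Big[\frac{y_S^2}{LR}\mathbb 1_{\{|H|\le C_1y_S\}}\Big]\lesssim\Omega\Upsilon.$$
Outside $\mathcal B$, the left side vanishes unless $\chi(H)=1$. On $\mathcal B$ we use (A.9). This proves (A.11).

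**Step 6: Removing the discontinuity.** Fix a smooth $\chi_0$ that is $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $h_0=\mathbb 1_{[0,\infty)}$ and $h_k(u)=\chi_0(u)u_+^k/k!$ for $1\le k\le3$, with $h_1'(0)=1$. Each $h_{k-1}-h_k'$ is smooth, is bounded together with its derivatives, and vanishes on $(-\infty,0]$. By the product rule and (A.7),
$$\mathcal D\big(w_{k-1}h_k(H)X\big)=w_kh_k(H)-w_{k-1}h_k'(H)(1-\omega/R).$$
Summing over $k$ gives the pointwise identity
$$h_0(H)=\phi+\frac\omega R\sum_{k=1}^3w_{k-1}h_k'(H)-\sum_{k=1}^3\mathcal D\big(w_{k-1}h_k(H)X\big),$$
where
$$\phi=w_3h_3(H)+\sum_{k=1}^3w_{k-1}(h_{k-1}-h_k')(H).$$
We compare the expectations of the three parts at $\xi$ and at $\gamma$.

Since $h_3''$ is Lipschitz, (A.7) gives $\operatorname{osc}_S(D_S^2\phi)\preceq\bar y_S^3\mathbb 1_{\mathcal E}$. Thus $\mathbb E\phi(\xi)-\mathbb E\phi(\gamma)\lesssim\omega q$ by (A.4), (A.5) and (A.10).

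The second part is $\preceq\omega\mathbb 1_{\mathcal E}$, so both of its expectations are $\lesssim\omega q$.

The third part has mean zero at $\gamma$. At $\xi$ we apply (A.3). The functions $h_k$, $h_2'$, $h_3'$ and $h_1'-h_0$ are bounded and Lipschitz. They contribute oscillations $\preceq\bar y_S^3\mathbb 1_{\mathcal E}$, and hence an error $\lesssim\omega q$. The only remaining contribution is the jump of $h_0$ in $h_0(H)\,D_SH\otimes X_S$. It is
$$\lesssim\frac{y_S^2}{LR}\mathbb 1_{\{|H|\le C_1y_S\}},$$
which (A.11) controls. Therefore $p-q\lesssim\omega q\lesssim\mathcal Rq$. ∎

## B Proof of Proposition 3.3

**Reduction to independent variables.** Let $5$ divide $N$. Let a fifth of the entries of $x$ equal $2$ and the rest equal $-1/2$, so that $f$ may be taken uniform on a fifth of the sites. Then $x_i^2-1=\frac32x_i$ and $m_3=\frac32$.

Pad a positive semidefinite matrix $B_0$ of fixed size with zeros. For small $\lambda>0$,
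$$P=\mathbf 1^\top\mathbf 1/N+\lambda(\Pi B_0\Pi)^{1/2}$$
is a symmetric transition matrix. For $n=1$ it has $B=\lambda^2\Pi B_0\Pi$, and we absorb $\lambda$ into $\epsilon$. As $N\to\infty$, the statistic, its Gaussian model and their parameters converge to those of the form $B_0$ in independent copies of an entry of $x$.

For the second assertion, take the form $S_m^2$, with $S_m$ as in (F3). It has $\delta\asymp m^{-1/2}$ and an atom of mass $\asymp m^{-1/2}$ near $2$, also for large finite $N$. The Gaussian model has no atoms. At a threshold on or just above this atom, $|p-q|$ is therefore at least a constant multiple of $\delta$.

For the first assertion, drop the index $j$. If $10^{-4}<a^2\ell<1$, multiply $\ell$ by $10^4$. Take disjoint blocks of $m$ and $k$ sites, with coordinate projections $I_m,I_k$ and constant unit vectors $v,v'$ with positive entries. We use the following matrices. The last column gives the limit of the statistic as $k\to\infty$, after subtracting a constant, where $g$ is standard normal and independent of $S_m$.

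| Case | $m$ | $B_0$ | Limit |
|---|---|---|---|
| (i) $a\le\ell^{-3/4}$ | $\lceil\delta^{-2}\rceil$ | $\frac2{3\sqrt m}I_m+a\,v'^\top v'$ | $S_m+ag^2$ |
| (ii) $\ell^{-3/4}<a\le\ell^{-1/2}/100$ | $\lceil a^2/\delta^2\rceil$ | $a(v+v')^\top(v+v')+\frac2{3\sqrt k}I_k$ | $a(S_m+g)^2+g$ |
| (iii) $a\ge\ell^{-1/2}$ | $\lceil a^2/\delta^2\rceil$ | $a\,v^\top v+\frac2{3\sqrt k}I_k$ | $aS_m^2+g$ |

In each case $m\to\infty$ and $\sigma\asymp\|B_0\|_F\asymp1$. The largest row norm is $\asymp\delta$, and $\|B_0\|\asymp a$. The limits have no atoms, so it suffices to treat them, and then to choose $k$ and $N$ large enough for each $j$.

The Gaussian model replaces $S_m$ by a standard normal $g_0=m^{-1/2}\sum_{i\le m}g_i$, where the $g_i$ are independent standard normal variables. In cases (ii) and (iii) it also contains the term $\frac am\sum_{i\le m}(1-g_i^2+\frac32g_i)$. By Bernstein's inequality, outside an event of probability $2e^{-2\ell}$ this term is
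$$O\big(\delta\sqrt\ell+\delta\ell/\sqrt m\big)=o(\ell^{-1/2}).$$
The Gaussian probabilities below are $e^{-\Theta(\ell)}$ and exceed $e^{-\ell}$. Their integral formulas show that moving the threshold by $o(\ell^{-1/2})$ changes them by a factor $1+o(1)$. We may therefore omit this term.

**Case (i).** Take the threshold $t=\sqrt\ell$. We have $at\to0$ and $\bar\Phi(t-u)\le\bar\Phi(t)e^{(t+1)u}$ for $u\ge0$. Hence $q\sim\bar\Phi(t)$. By (F3),
$$p\ge\mathbb P(S_m\ge t)\sim\bar\Phi(t)e^{t^3/(4\sqrt m)},\qquad t^3/\sqrt m\asymp\mathcal R.$$

**Case (ii).** Take $t=\sqrt\ell$, so that $at\le1/100$ and $at^2\to\infty$. For $|s|,|g|\le2t$, the inequality $a(s+g)^2+g\ge t$ is equivalent to $g\ge u(s)$, where
$$0.9t\le u(s)\le t,\qquad u'=-\frac{2a(s+u)}{1+2a(s+u)}.$$
The Gaussian mass outside this square is negligible. Thus $q\sim\int_{-2t}^{2t}\varphi(s)\bar\Phi(u(s))\,ds$.

The logarithmic derivative of the integrand is $-s+b(s)\,at\,(s+u(s))$, with $1\le b(s)\le3$. It is at least $0.4at^2$ for $s\le at^2/2$, and at most $-0.4at^2$ for $s\ge4at^2$. The interval $[at^2/4,5at^2]$ therefore carries all but a fraction $o(1)$ of the integral.

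Define the nondecreasing function $G(s)=\bar\Phi(u(\min(s,5at^2)))$ for $s\ge at^2/4$, and $G(s)=0$ otherwise. Then $\mathbb EG(g_0)\ge(1-o(1))q$. The statistic increases in both variables when they are positive, so (F3) gives
$$p\ge\int\mathbb P(S_m\ge s)\,dG(s)\ge(1-o(1))\exp\Big(\frac{(at^2/4)^3}{4\sqrt m}\Big)\,q.$$
The exponent is $\asymp\delta a^2\ell^3\asymp\mathcal R$.

**Case (iii).** Take the threshold $a\ell+1/(2a)$. Then
$$q\sim\int\varphi\Big(y+\frac1{2a}\Big)\,\mathbb P(g_0^2\ge\ell-y/a)\,dy.$$
The integrand is at most $\varphi(y)e^{-\ell/2-1/(8a^2)}$. For $|y|\le1$ it is at least a constant multiple of $\ell^{-1/2}$ times this bound. Hence $|y|\le\ell^{1/4}$ carries all but a fraction $o(1)$ of the integral. In that range $\ell-y/a\sim\ell$, and (F3) applied to both tails gives
$$p\ge(1-o(1))\cosh\Big(\frac{\ell^{3/2}}{4\sqrt m}\Big)\,q,\qquad\frac{\ell^{3/2}}{\sqrt m}\asymp\frac{\delta\ell^{3/2}}a\asymp\mathcal R.$$

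In all three cases the threshold exceeds the mean and $\liminf p/q>1$. ∎
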